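# When Mirrored Min-of-K Training Recovers the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored min-of-$K$ (MMoK) training corrects the bias of min-of-$K$ training by subtracting the loss measured against a detached model sample. Zhang et al. proved that the data distribution is its only stationary point when the outputs are finitely many equidistant points, and they left convergence open. We determine how far this guarantee extends when the loss is the $r$-th power of a distance. For every $K$, uniqueness holds on all ultrametric spaces, and on the real line when $r\le1$, for discrete and continuous data alike. In contrast, whenever $K\ge2$ and $d+2r>3$, there are point modes in $\mathbb R^d$ on which MMoK has a stable stationary point that drops modes. For $r>1/2$ and $K\ge2$, the guarantee therefore extends to all Euclidean mode configurations exactly when $d=1$ and $r\le1$. We then show that measuring distances along one random direction per step restores uniqueness in every dimension for $r\le1$. In all the positive cases, stochastic mirror descent converges almost surely to the data distribution on compact output spaces. We also prove a global guarantee for ordinary backpropagation with a particle generator on the line.

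## 1. Introduction

Min-of-$K$ (MoK) training compares a data point with $K$ model samples and updates only the nearest one [6, 10]. Its optimum is usually not the data distribution [3, 16]. Zhang et al. [17] proposed mirrored MoK (MMoK), which repeats the comparison with an extra model sample as the target and subtracts the result. They showed that the data distribution is always stationary (their Thm. 2), and that it is the only stationary allocation on finitely many equidistant modes (their Thm. 3).

Equidistance, however, removes the geometry from the problem. Every candidate either hits or misses the target, so the objective separates over the modes. With unequal distances the modes interact through a kernel that is not symmetric and that changes during training. Moreover, the extra sample is detached, so training need not decrease the expected loss, and uniqueness alone does not imply convergence.

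We study both questions through one quantity, the rate at which the loss falls when the candidates are mixed with the data distribution. We show that this rate is an average of squares on ultrametric spaces and on the line. This gives both uniqueness and a Lyapunov function. In other Euclidean settings, the selection of the nearest candidate creates kinks in the loss, which we use to build stable wrong solutions.

We make three contributions.

- We extend uniqueness from equidistant modes to arbitrary distributions on ultrametric spaces and on the line, and to $\mathbb R^d$ for a sliced form of MMoK (Thms. 1 and 3).
- We prove that uniqueness fails for the Euclidean loss whenever $K\ge2$ and $d+2r>3$. This includes the squared distance in every dimension and the unsquared distance in the plane (Thm. 2).
- We prove almost sure convergence guarantees for stochastic training (Thms. 4 and 5), which addresses the open problem in [17, App. C].

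## 2. Related work

**Bias of min-of-$K$ and the mirror term.** Thiede and Brahma [16] identified the flattening caused by large $K$. Bennett [3] found the optimal discrete allocation and wrote the MoK risk as an integral of miss probabilities, a representation we use for ultrametrics. Song and Lee [14] studied shrinkage in high dimension. The closest work is [17]. We know of no other uniqueness or convergence result for MMoK with $K\ge2$.

**Energy distance.** At $K=1$, MMoK follows the gradient of the energy score, which is strictly proper in every dimension for $0<r<2$ [8, 15]. On the line, its gradient flow can be analyzed in quantile coordinates [4, 5], which we also use. The Euclidean energy distance is an average over one-dimensional projections [2], and this suggested our sliced loss. These results concern a fixed symmetric kernel and do not cover $K\ge2$.

**Truncated power kernels.** Selection truncates the distance at a radius that depends on the target. For a constant radius, positive definiteness of truncated powers is the subject of Pólya's criterion [12] and Kuttner's problem [7]. Pasenchenko [11] treated $(1-\|x\|^{1/2})_+$ in the plane. We borrow Pólya's decomposition into triangular kernels and handle the varying radius by a new identity.

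**Stochastic mirror descent.** Zhou et al. [18] proved global and local convergence under a sign condition called variational coherence. The proof of Thm. 4 follows this established Lyapunov approach. Our contribution there is to show when MMoK satisfies the sign condition.

## 3. Analysis of mirrored min-of-$K$ training

### 3.1. Preliminaries

**MMoK training.** The output space $(\mathcal X,\varrho)$ is a complete separable metric space, and $\mathcal D=\varrho^r$ with $r>0$. All distributions are assumed to have finite $r$-th moments. Given independent draws $x\sim p^*$ from the data and $\hat y_{1:K},\tilde y\sim q$ from the model, the loss is

$$
\mathcal L_{\rm MMoK}=\min_{i\le K}\mathcal D(\hat y_i,x)-\min_{i\le K}\mathcal D(\hat y_i,\tilde y), \tag{1}
$$

where $\tilde y$ receives no gradient.

**Stationary points.** Write $\langle f,\mu\rangle=\int f\,d\mu$, and define

$$
A_q(x,y)=\mathbb E\min\{\mathcal D(x,y),\mathcal D(x,\hat y_1),\dots,\mathcal D(x,\hat y_{K-1})\},
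\qquad
\Phi_q(y)=\int A_q(x,y)\,(p^*-q)(dx).
$$

Thus $\Phi_q(y)$ is the expected loss when one candidate is placed at $y$. Suppose the candidates are drawn from $(1-s)q+s\nu$ while $\tilde y$ is still drawn from $q$. The expected loss then has derivative $K\langle\Phi_q,\nu-q\rangle$ at $s=0$.

We call $q$ *stationary* if this derivative is nonnegative for every distribution $\nu$ on $\mathcal X$. In the *atom model*, $\mathcal X$ is the finite support of $p^*$. There, stationarity says that $\Phi_q$ attains its minimum at every point of the support of $q$, which is the definition used in [17].

Our analysis centers on the *gap*

$$
\Gamma(q)=\langle\Phi_q,q-p^*\rangle=-\iint A_q(x,y)\,\sigma(dx)\,\sigma(dy),\qquad \sigma=p^*-q.
$$

Taking $\nu=p^*$ shows that $\Gamma(q)\le0$ at every stationary point.

### 3.2. Uniqueness beyond equidistant modes

A metric is an *ultrametric* if $\varrho(x,z)\le\max\{\varrho(x,y),\varrho(y,z)\}$. Ultrametrics describe hierarchies of modes of any depth, and equidistant modes form a hierarchy of depth one. For Euclidean outputs, we write $\mathcal E(p^*,q)=-\iint\|x-y\|\,\sigma(dx)\sigma(dy)$ for the energy distance.

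> **Theorem 1 (Unique stationary point).** Let $K\ge1$, and suppose that either
>
> (a) $\mathcal X$ is ultrametric and $r>0$, or
>
> (b) $\mathcal X\subseteq\mathbb R$ and $0<r\le1$.
>
> Then $\Gamma(q)>0$ for every $q\ne p^*$, so $p^*$ is the only stationary point. In case (b) with $r=1$, we have $\Gamma(q)\ge2^{-K-1}\mathcal E(p^*,q)$.

*Proof sketch.* In (a), the balls of each radius partition the space, and each ball contributes a square. In (b), we condition on the other candidates. The distance to the nearest of them is 1-Lipschitz, and this lets us complete a square in the difference of the distribution functions. App. A.1 gives the details. ∎

Part (a) contains Thm. 3 of [17]. The constant in (b) is optimal up to a factor of four, since $\Gamma(q)=2^{1-K}\mathcal E(p^*,q)$ when $\mathcal X$ has two points and $q$ is uniform.

### 3.3. Limitations of the Euclidean distance

In the atom model, we call a stationary point $q^\circ\ne p^*$ a *trap* if $\langle\Phi_q,q-q^\circ\rangle>0$ for all $q\ne q^\circ$ near $q^\circ$. Thm. 4 will show that traps attract training.

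> **Theorem 2 (Stable mode dropping).** Let $K\ge2$, $r>0$ and $d+2r>3$. There is a finite set $\mathcal X\subset\mathbb R^d$ and a nonempty open set of fully supported data distributions on $\mathcal X$, each of which has a trap that gives zero mass to some modes.

*Proof sketch.* For $r\le2$, we place two heavy modes at $\pm3$ on the first axis and two light clusters near $\pm1$. Each cluster is as far from the other cluster as from its nearest heavy mode, so the selection rule has a kink there. A cluster consists of three parallel layers at spacing $h$, and the model keeps only the middle layer. The kink rewards this choice by order $h$. The penalty within the cluster becomes $o(h)$ when the layers are spread over a width slightly below $\sqrt h$, provided that $d+2r>3$. App. A.2 gives the construction, along with a simpler one for $r>2$. ∎

Thms. 1 and 2 together give the following classification.

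**Corollary 1.** *Let $K\ge2$, and assume that $d\ne2$ or $r>1/2$. The data distribution is the only stationary allocation in every atom model in $\mathbb R^d$ if and only if $d=1$ and $r\le1$.*

For $r<2$ these traps do not exist at $K=1$, where the energy score is strictly proper. They are caused by the selection rule.

## 4. Sliced MMoK training

**Motivation.** Uniqueness of a stationary point need not survive the averaging of several objectives. Positivity of the gap does survive it, so we can average over one-dimensional problems.

**Construction.** For $\mathcal X\subseteq\mathbb R^d$, draw an independent uniform unit vector $\omega$ at each step. Use

$$\mathcal D_\omega(u,v)=|\omega\cdot(u-v)|^r$$

in both terms of (1), including the selection. No further model samples are needed. The quantities $A_q$, $\Phi_q$ and $\Gamma$ now include the expectation over $\omega$.

**Theoretical guarantee.** Let $c_d=\mathbb E|\omega_1|$, which is of order $d^{-1/2}$.

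> **Theorem 3 (Uniqueness in every dimension).** For sliced MMoK with any $d\ge1$, $K\ge1$ and $0<r\le1$, we have $\Gamma(q)>0$ for every $q\ne p^*$. If $r=1$, then $\Gamma(q)\ge2^{-K-1}c_d\,\mathcal E(p^*,q)$.

*Proof sketch.* Apply Thm. 1(b) to each projection and average, as in App. A.3. ∎

## 5. Convergence of stochastic training

Throughout this section, the step sizes $\eta_t>0$ are deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

### 5.1. Training by reallocating mass

At step $t$, draw $x\sim p^*$ and $\tilde y,\hat y_{1:K-1}\sim q_t$ independently. Let $\ell_t(y)$ be the loss (1) with the last candidate placed at $y$, and set

$$
q_{t+1}(dy)\propto e^{-\eta_t\ell_t(y)}\,q_t(dy). \tag{2}
$$

This is entropic stochastic mirror descent. In the atom model, it subtracts $\eta_t\ell_t$ from the logits.

> **Theorem 4 (Convergence and trapping).** Let $\mathcal X$ be compact and $\Delta=(\operatorname{diam}\mathcal X)^r$.
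>
> (a) In the settings of Thms. 1 and 3, if $\mathrm{KL}(p^*\|q_0)<\infty$, then $q_t\to p^*$ weakly, almost surely. For every $T$,
> $$\sum_{t<T}\eta_t\,\mathbb E\,\Gamma(q_t)\le \mathrm{KL}(p^*\|q_0)+\frac{\Delta^2}{2}\sum_{t<T}\eta_t^2 .$$
>
> (b) Let $q^\circ$ be a trap and $\varepsilon>0$. If $q_0$ is close enough to $q^\circ$ and $\sum_t\eta_t^2$ is small enough, then $q_t\to q^\circ$ with probability at least $1-\varepsilon$.

*Proof sketch.* One step lowers $\mathrm{KL}(p^*\|q_t)$ in expectation by at least $\eta_t\Gamma(q_t)-O(\eta_t^2)$. Near a trap, the same calculation applies with $q^\circ$ as the reference. The argument is completed in App. A.4. ∎

In particular, in the equidistant model of [17], this update converges from every fully supported initialization, for all $K$ and $r$. For sliced MMoK with $r=1$, an optimized constant step over the first $T$ iterations gives an average expected energy distance of at most $2^{K+1}c_d^{-1}\Delta\sqrt{2\,\mathrm{KL}(p^*\|q_0)/T}$.

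### 5.2. Training by backpropagation

We next analyze Alg. 1 of [17] itself. The generator has parameters $\theta\in\mathbb R^N$ and outputs a uniformly chosen coordinate, which we call a particle. We take $r=1$ and run $\theta^{t+1}=\theta^t-\eta_t\nabla_\theta\mathcal L_{\rm MMoK}$, with the convention $\operatorname{sign}(0)=0$.

> **Theorem 5 (Global guarantee on the line).** Let $K\ge1$, and let $p^*$ have a bounded density on $\mathbb R$. Let $P$ and $Q_t$ be the distribution functions of the data and the model. For Lebesgue-almost every $\theta^0$, almost surely,
> $$\limsup_{t\to\infty}\|P-Q_t\|_\infty\le\frac{2^{K-2}}{N}.$$

*Proof sketch.* A maximum principle shows that particles with nearly the largest quantile error move in the correct direction. A Lyapunov function with exponential weights makes these particles dominate the rest. See App. A.5. ∎

No generator with $N$ particles has error below $1/(2N)$, so the order in $N$ is optimal.

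## 6. Conclusion

Whether MMoK identifies the data distribution depends on the geometry of the loss. It does so on ultrametric spaces and, for $r\le1$, on the line. With the Euclidean distance, it can drop modes stably as soon as $K\ge2$ and $d+2r>3$. One random projection per step, with $r\le1$, removes these traps in every dimension. App. B lists the questions that remain.

## References

[1] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.

[2] L. Baringhaus and C. Franz. On a new multivariate two-sample test. *J. Multivariate Anal.*, 2004.

[3] M. T. Bennett. Why the third axis is freedom. arXiv:2608.05423, 2026.

[4] G. A. Bonaschi, J. A. Carrillo, M. Di Francesco, and M. A. Peletier. Equivalence of gradient flows and entropy solutions for singular nonlocal interaction equations in 1D. *ESAIM: COCV*, 2015.

[5] R. Duong, V. Stein, R. Beinert, J. Hertrich, and G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498, 2024.

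[6] H. Fan, H. Su, and L. J. Guibas. A point set generation network for 3D object reconstruction from a single image. *CVPR*, 2017.

[7] T. Gneiting, K. Konis, and D. Richards. Experimental approaches to Kuttner's problem. *Experiment. Math.*, 2001.

[8] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] A. Gupta, J. Johnson, L. Fei-Fei, S. Savarese, and A. Alahi. Social GAN: Socially acceptable trajectories with generative adversarial networks. *CVPR*, 2018.

[11] O. Yu. Pasenchenko. Sufficient conditions for the characteristic function of a two-dimensional isotropic distribution. *Theory Probab. Math. Statist.*, 1996.

[12] G. Pólya. Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.

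[14] Y. H. Song and K. M. Lee. How many candidates does a one-step world model need? arXiv:2611.11887, 2026.

[15] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.

[16] L. A. Thiede and P. P. Brahma. Analyzing the variety loss in the context of probabilistic trajectory prediction. *ICCV*, 2019.

[17] J. Zhang, Z. Deng, H. Yun, et al. Mirrored min-of-K training. arXiv:2611.29008, 2026.

[18] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, and P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM J. Optim.*, 2020.

## A. Proofs and derivations

We call a finite signed measure *balanced* if its total mass is zero.

### A.1. Details about Theorem 1

The case of the line rests on the following identity.

**Lemma 1.** *Let $R:\mathbb R\to[0,\infty)$ be bounded and 1-Lipschitz. For all but countably many $y$, the equations $a+R(a)=y$ and $b-R(b)=y$ have unique solutions $a(y)$ and $b(y)$. If $\sigma$ is balanced and $H(y)=\sigma((-\infty,y])$, then*

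$$
-\iint\min\{|x-y|,R(x)\}\,\sigma(dx)\sigma(dy)
=\frac12\int\big[(H-H\circ a)^2+(H-H\circ b)^2\big]\,dy .
$$

*Proof.* The maps $x\mapsto x\pm R(x)$ are Lipschitz, nondecreasing and onto, which proves the first claim. Their inverses $a$ and $b$ push Lebesgue measure forward to $(1+R')\,dx$ and $(1-R')\,dx$.

Assume first that $\sigma$ has compact support. Then so does $H$, and

$$
\int\big[(H\circ a)^2+(H\circ b)^2\big]\,dy=2\int H^2\,dy. \tag{3}
$$

The function $F(y)=\int\min\{|x-y|,R(x)\}\,\sigma(dx)$ is Lipschitz. For almost every $y$, the set $\{x:|x-y|<R(x)\}$ equals $(a(y),b(y))$. Since $a$ and $b$ are injective, for almost every $y$ none of $a(y),y,b(y)$ is an atom of $\sigma$. Hence, almost everywhere,

$$F'(y)=\sigma((a,y))-\sigma((y,b))=2H(y)-H(a(y))-H(b(y)).$$

Integration by parts gives $-\int F\,d\sigma=\int HF'\,dy$. By (3), this equals the claimed right-hand side.

Both sides are continuous quadratic forms in the total variation norm. For the right-hand side, this follows from $\int|\sigma|([y-t,y+t])^2dy\le2t\,|\sigma|(\mathbb R)^2$ with $t=\sup R$. Compactly supported balanced measures are dense among balanced measures, so the identity holds in general. ∎

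*Proof of Theorem 1.* Step 1 treats ultrametrics. Step 2 bounds a truncated gap on the line, and Step 3 removes the truncation. Let $\sigma=p^*-q$. The moment assumption justifies each use of Fubini's theorem.

**Step 1 (Ultrametric spaces).** Let $B(x,t)$ be the closed ball of radius $t$. By independence,

$$A_q(x,y)=\int_0^\infty \mathbf 1\{y\notin B(x,t)\}\,\big(1-q(B(x,t))\big)^{K-1}\,rt^{r-1}dt .$$

The balls of radius $t>0$ form a countable partition $\mathcal B_t$, and every point of a ball is a center of it. Since $\sigma(\mathcal X\setminus B)=-\sigma(B)$,

$$\Gamma(q)=\int_0^\infty\sum_{B\in\mathcal B_t}(1-q(B))^{K-1}\sigma(B)^2\,rt^{r-1}dt\ \ge0 .$$

Suppose that $\Gamma(q)=0$. For almost every $t$, we have $\sigma(B)=0$ for each $B\in\mathcal B_t$ with $q(B)<1$. At most one ball remains, and $\sigma$ vanishes on it because $\sigma$ is balanced. Take a sequence of such radii tending to zero. The corresponding balls and the empty set form a $\pi$-system generating the Borel sets, so $q=p^*$.

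**Step 2 (Truncated gap on the line).** Let $R(x)=\min_{i<K}|x-\hat y_i|$, with $R=\infty$ if $K=1$. For $t>0$, put

$$\Gamma_t=-\mathbb E\iint\min\{|x-y|,R(x),t\}\,\sigma(dx)\sigma(dy).$$

We apply Lemma 1 to $\min\{R,t\}$. Let $\mu$ be a median of $q$. For $y<\mu$, all $K-1$ candidates exceed $y$ with probability at least $2^{1-K}$. On this event $x+R(x)>y$ for all $x\le y$, so $a(y)=y-t$. Likewise, for $y>\mu$, we have $b(y)=y+t$ with probability at least $2^{1-K}$. Therefore

$$
\Gamma_t\ge2^{-K}\left[\int_{-\infty}^{\mu}(H(y)-H(y-t))^2dy+\int_\mu^\infty(H(y)-H(y+t))^2dy\right]. \tag{4}
$$

If the bracket vanishes, then $H$ is $t$-periodic almost everywhere on each of the two half-lines. As $H(\pm\infty)=0$, this forces $H=0$. Thus $\Gamma_t>0$ for every $t$ when $q\ne p^*$.

**Step 3 (Removing the truncation).** For $r<1$ and $s\ge0$, we have $s^r=r(1-r)\int_0^\infty\min\{s,t\}\,t^{r-2}dt$. Hence

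$$\Gamma(q)=r(1-r)\int_0^\infty\Gamma_t\,t^{r-2}dt>0\qquad(q\ne p^*).$$

For $r=1$, dominated convergence gives $\Gamma_t\to\Gamma(q)$ as $t\to\infty$. Fatou's lemma in (4) then gives $\Gamma(q)\ge2^{-K}\int H^2$. The classical identity $\mathcal E(p^*,q)=2\int H^2$ [15] finishes the proof. ∎

### A.2. Details about Theorem 2

For a kernel $A$ on a finite set, write $(\sigma A)(y)=\sum_x\sigma(x)A(x,y)$. We use $|\cdot|$ for the Euclidean norm of a vector of masses. The next lemma reduces the existence of a trap to two properties of a single kernel.

**Lemma 2.** *Let $\mathcal X$ be finite and $S\subsetneq\mathcal X$. Let $\bar q$ be a distribution supported in $S$, and put $A=A_{\bar q}$. Assume that*

*(i) $-\langle\gamma A,\gamma\rangle>0$ for every nonzero balanced $\gamma$ on $S$;*

*(ii) there is a balanced $\sigma$ on $\mathcal X$, positive on $\mathcal X\setminus S$, such that $\sigma A$ is constant on $S$ and strictly larger on $\mathcal X\setminus S$.*

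*Then every $p^*$ in some nonempty open set of fully supported distributions has a trap with support $S$.*

*Proof.* Choose $q^\circ$ near $\bar q$ with support exactly $S$. Property (i) still holds for $A_{q^\circ}$. Consequently, there is a unique balanced $\gamma$ on $S$ for which $(\sigma+\gamma)A_{q^\circ}$ is constant on $S$, and $\gamma\to0$ as $q^\circ\to\bar q$. After replacing $\sigma$ by $\sigma+\gamma$, both properties hold for $A_{q^\circ}$.

For small $\varepsilon>0$, the vector $p^*=q^\circ+\varepsilon\sigma$ is a fully supported distribution. Since $\Phi_{q^\circ}=\varepsilon\sigma A_{q^\circ}$, the point $q^\circ$ is stationary. The polynomial map $q\mapsto\Phi_q=(p^*-q)A_q$ has derivative $v\mapsto-vA_{q^\circ}+O(\varepsilon|v|)$ at $q^\circ$. Fix $\varepsilon$ so small that this derivative has a positive definite quadratic form on the balanced vectors on $S$.

For a distribution $q$, let $v=q-q^\circ$ and $b=q(\mathcal X\setminus S)$. Write $v=v_S+O(b)$ with $v_S$ balanced on $S$. Taylor expansion gives constants $c,C>0$ with

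$$\langle\Phi_q,v\rangle\ge cb+c|v_S|^2-Cb|v|-C|v|^3 .$$

This is positive for small $v\ne0$, so $q^\circ$ is a trap.

Finally, the equations stating that $\Phi_q$ is constant on $S$ have an invertible derivative along the distributions on $S$. The implicit function theorem gives a solution near $q^\circ$ for every nearby $p^*$, and all the strict inequalities above persist. ∎

*Proof of Theorem 2.* Step 1 fixes the kernel and settles $r>2$. For $r\le2$, Step 2 chooses the modes, Steps 3 and 4 verify (ii), and Step 5 verifies (i).

**Step 1 (Two heavy modes).** Let $a^\pm=(\pm3,0)\in\mathbb R\times\mathbb R^{d-1}$ and $\bar q=\frac12(\delta_{a^+}+\delta_{a^-})$. Put $\beta=2^{1-K}\le\frac12$ and $R(x)=\min_\pm\|x-a^\pm\|$. For all points used below, $\|x-y\|$ is at most the distance from $x$ to the farther heavy mode. The other $K-1$ candidates all land on that mode with probability $\beta$, so

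$$
A(x,y)=\beta\|x-y\|^r+(1-\beta)\min\{\|x-y\|,R(x)\}^r . \tag{5}
$$

For $r>2$, work on the first axis with $S=\{\pm3\}$ and $\mathcal X=S\cup\{\pm(3-s)\}$. Property (i) is immediate. For $\sigma=\delta_{3-s}+\delta_{s-3}-\delta_3-\delta_{-3}$, the function $\sigma A$ is even, and

$$(\sigma A)(3-s)-(\sigma A)(3)=\beta\big[6^r-2(6-s)^r+(6-2s)^r\big]-(1+\beta)s^r .$$

The bracket is asymptotic to $r(r-1)6^{r-2}s^2$. Hence (ii) holds for small $s>0$.

From now on let $r\le2$. For balanced $\gamma$ on the four axis points $\{\pm1,\pm3\}$, formula (5) gives

$$
-\langle\gamma A,\gamma\rangle=-\beta\sum_{x,y}\gamma(x)\gamma(y)|x-y|^r+(1-\beta)2^r\big(\gamma(1)^2+\gamma(-1)^2\big)\ge c_0|\gamma|^2 \tag{6}
$$

for some $c_0>0$. Indeed, the first term is nonnegative for balanced $\gamma$ and $0<r\le2$ by Schoenberg's theorem [13]. If the second term vanishes, then $\gamma$ is supported on $\{\pm3\}$, and the first term is positive unless $\gamma=0$.

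**Step 2 (Choice of scales).** An example embeds in every higher dimension, so three cases suffice:

$$d=1,\ 1<r\le2;\qquad d=2,\ \tfrac12<r\le1;\qquad d=3,\ 0<r\le\tfrac12 .$$

All asymptotics below are as $h\downarrow0$, with $d,r,K$ fixed. For $d=1$, let $G=\{0\}$ and $L=0$. For $d\in\{2,3\}$, fix a small $\zeta>0$ and set

$$L=h^{1/2+\zeta},\qquad n=\big\lceil h^{(r-1-\zeta)/(d-1)}\big\rceil,\qquad \kappa=L/n,\qquad G=\kappa\{1,\dots,n\}^{d-1}.$$

In every case $L^2=o(h)$. For $d\ge2$, the hypothesis $d+2r>3$ says that $(1-r)/(d-1)<1/2$. For small $\zeta$ and $h$, we therefore have

$$
\kappa\ge h,\qquad |G|L^2=O(h^{r+\zeta})=o(\kappa^r). \tag{7}
$$

Let $\chi(z)=h^2(h+\|z\|)^{r-2}$. We claim that

$$
\max_{g'\in G}\frac1{|G|}\sum_{g\in G}\chi(g-g')=o(h). \tag{8}
$$

For $d=1$, the left side is $h^r$. For $d\ge2$, it is at most

$$\frac{h^r}{|G|}+\frac{Ch^2\kappa^{r-2}}{|G|}\sum_{k=1}^nk^{r+d-4}.$$

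The first term is $O(h^{1+\zeta})$. For $d=2$, the second is $O(h^{1+\zeta}\log(1/h))$ by (7). For $d=3$, it is $O(h^2L^{r-2})=O(h^{1+r/2-\zeta(2-r)})$. This proves (8) for small $\zeta$.

**Step 3 (Effect of the kink).** Define the cluster points

$$x^\pm_{j,g}=(\pm(1+jh),g),\qquad j\in\{-1,0,1\},\quad g\in G.$$

For a probability vector $\alpha$ on $G$, define the balanced measures

$$
\tau_\alpha=\sum_{g,\pm}\alpha_g\big(\delta_{x^\pm_{-1,g}}-2\delta_{x^\pm_{0,g}}+\delta_{x^\pm_{1,g}}\big),
\qquad
\rho_\alpha=\sum_{g,\pm}\alpha_g\delta_{x^\pm_{0,g}}-\delta_{a^+}-\delta_{a^-}.
$$

Everything is symmetric under reflection of the first coordinate, so we evaluate only on the positive side. All estimates are uniform in $\alpha$, $j$ and $g$.

The function $x\mapsto A(x,a^+)$ is smooth near $(\pm1,0)$. Hence $(\tau_\alpha A)(a^+)=O(h^2)$.

Now take $y=x^+_{j,g}$. For a point $x=x^-_{i,g'}$ of the opposite cluster,

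$$\|x-y\|=2+(i+j)h+o(h),\qquad R(x)=2-ih+o(h).$$

By (5),

$$A(x,y)=2^r+r2^{r-1}h\big[\beta(i+j)+(1-\beta)\min\{i+j,-i\}\big]+o(h).$$

The second difference of $\min\{i+j,-i\}$ over $i=-1,0,1$ equals $|j|-2$. With $c_*=(1-\beta)r2^{r-1}>0$, we obtain

$$
(\tau_\alpha A)(x^+_{j,g})=c_*h(|j|-2)+w_j(g)+o(h), \tag{9}
$$

where $w_j(g)$ is the contribution of the positive cluster.

Within one cluster, $A(x,y)=\|x-y\|^r$. Thus $w_j(g)$ is the $\alpha$-average over $g'$ of a second difference, with step $h$, of $u\mapsto(u^2+\|z\|^2)^{r/2}$, where $z=g-g'$.

This second difference has absolute value at most $C\chi(z)$. For $\|z\|\le h$, each of its terms is $O(h^r)$. For $\|z\|>h$, the second derivative is $O(\|z\|^{r-2})$. When $j=0$, the mean value theorem also gives the lower bound

$$2(h^2+\|z\|^2)^{r/2}-2\|z\|^r\ge rh^2(h^2+\|z\|^2)^{r/2-1}\ge r\chi(z).$$

Together with (8), these bounds give

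$$
w_0(g)\ge0,\qquad |w_j(g)|\le Cw_0(g),\qquad \min_{g\in G}w_0(g)=o(h). \tag{10}
$$

**Step 4 (Equalizing the middle layers).** The kernel $A$ is uniformly continuous on bounded sets. Hence $\rho_\alpha A$ is constant up to $o(1)$ over the cluster points. By (6), $\langle\rho_\alpha A,\rho_\alpha\rangle$ tends to a negative constant. We may therefore define, continuously in $\alpha$,

$$\lambda_\alpha=-\frac{\langle\tau_\alpha A,\rho_\alpha\rangle}{\langle\rho_\alpha A,\rho_\alpha\rangle},\qquad \sigma_\alpha=\tau_\alpha+\lambda_\alpha\rho_\alpha,\qquad F_g(\alpha)=(\sigma_\alpha A)(x^+_{0,g}).$$

Let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem, the map $\alpha\mapsto\Pi(\alpha-F(\alpha))$ has a fixed point. Fix such an $\alpha$, and let $G'$ be its support. Every $g\in G'$ minimizes $F_g(\alpha)$ over $G$. Set

$$S=\{a^\pm\}\cup\{x^\pm_{0,g}:g\in G'\},\qquad \mathcal X=S\cup\{x^\pm_{j,g}:g\in G',\ |j|=1\}.$$

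The function $\sigma_\alpha A$ is constant on the cluster points of $S$. It takes the same value at $a^\pm$, because $\langle\sigma_\alpha A,\rho_\alpha\rangle=0$. The measure $\sigma_\alpha$ is positive on $\mathcal X\setminus S$.

Let $W=\max_{g\in G'}w_0(g)$. Step 3 gives $\lambda_\alpha=O(h+W)$. By (9), there is a number $b$, independent of $j$ and $g\in G$, such that

$$(\sigma_\alpha A)(x^+_{j,g})=b+c_*h|j|+w_j(g)+o(h+W).$$

Minimality on $G'$ now yields $W\le\min_Gw_0+o(h+W)$. By (10), $W=o(h)$, and so $w_j(g)=o(h)$ for all $j$ and all $g\in G'$. The values of $\sigma_\alpha A$ on $\mathcal X\setminus S$ therefore exceed its value on $S$ by $c_*h+o(h)>0$. This proves (ii).

**Step 5 (Positivity on $S$).** For $d=1$, property (i) is (6). For $d\ge2$, we use the Gaussian representation of distance powers [13] to obtain a separation bound of the kind known in scattered data interpolation [1].

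Let $\bar x$ be the projection of $x$ onto the first axis. For $x,y\in S$, formula (5) gives

$$A(x,y)=A(\bar x,\bar y)+\mathbf 1\{x,y\text{ lie in the same cluster}\}\,\|x-y\|^r+O(L^2).$$

Since $r<2$ here, there is $C_r>0$ with $\|z\|^r=C_r\int_0^\infty(1-e^{-\|z\|^2/s^2})s^{r-1}ds$. For fixed $s_0>0$, it follows that

$$-\|z\|^r=C_r\int_0^{s_0}e^{-\|z\|^2/s^2}s^{r-1}ds-\frac{C_rs_0^r}{r}+O_{s_0}(\|z\|^2).$$

The matrices $(e^{-\|g-g'\|^2/s^2})_{g,g'\in G}$ are positive semidefinite. For $s\le\kappa/2$, their off-diagonal row sums are at most $\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-4\|k\|^2}<1/2$, so their eigenvalues are at least $1/2$.

Let $\gamma$ be balanced on $S$. Write $\bar\gamma$ for its image on the axis and $\gamma'$ for its restriction to the clusters. Then $\|\gamma\|_1^2\le C(|\bar\gamma|^2+|G||\gamma'|^2)$. Combining these facts with (6), for small $h$,

$$-\langle\gamma A,\gamma\rangle\ge\Big(c_0-\frac{C_rs_0^r}{r}\Big)|\bar\gamma|^2+c\kappa^r|\gamma'|^2-C_{s_0}L^2\big(|\bar\gamma|^2+|G||\gamma'|^2\big)$$

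with $c>0$. Choose $s_0$ so that the first coefficient is positive, and then let $h$ be small. By (7), the right side is positive unless $\bar\gamma=\gamma'=0$, that is, unless $\gamma=0$. This proves (i), and Lemma 2 completes the proof. ∎

### A.3. Details about Theorem 3

*Proof.* For fixed $\omega$, the sliced loss is the one-dimensional MMoK loss of the projected distributions $p^*_\omega$ and $q_\omega$. Thus $\Gamma(q)$ is the average of their gaps, each of which is nonnegative by Thm. 1(b).

If $q\ne p^*$, their characteristic functions differ on a nonempty open set. Hence $q_\omega\ne p^*_\omega$ on a set of directions of positive measure, and $\Gamma(q)>0$.

For $r=1$, the identity $\mathbb E|\omega\cdot z|=c_d\|z\|$ gives $\mathbb E\,\mathcal E(p^*_\omega,q_\omega)=c_d\,\mathcal E(p^*,q)$. Averaging the bound of Thm. 1 proves the claim. ∎

### A.4. Details about Theorem 4

We use a standard fact about sequences.

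**Lemma 3.** *Suppose that $u_t\ge0$, $|u_{t+1}-u_t|\le C\eta_t$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_tu_t<\infty$. Then $u_t\to0$.*

*Proof.* Suppose that $u_t\ge2\varepsilon$. Let $t'$ be the last index with $\sum_{s=t}^{t'-1}\eta_s\le\varepsilon/C$. Then $u_s\ge\varepsilon$ for $t\le s\le t'$, so $\sum_{s=t}^{t'}\eta_su_s\ge\varepsilon^2/C$. This is impossible for large $t$. ∎

*Proof of Theorem 4.* We derive a one-step inequality and apply it with two different reference distributions.

**Step 1 (One-step inequality).** We have $|\ell_t|\le\Delta$ and $\mathbb E_t\ell_t=\Phi_{q_t}$, where $\mathbb E_t$ conditions on the past. For any $\nu$ with $\mathrm{KL}(\nu\|q_0)<\infty$, the update (2) gives

$$\mathrm{KL}(\nu\|q_{t+1})-\mathrm{KL}(\nu\|q_t)=\eta_t\langle\ell_t,\nu\rangle+\log\langle e^{-\eta_t\ell_t},q_t\rangle .$$

By Hoeffding's lemma [9], the logarithm is at most $-\eta_t\langle\ell_t,q_t\rangle+\eta_t^2\Delta^2/2$. Therefore

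$$
\mathbb E_t\,\mathrm{KL}(\nu\|q_{t+1})\le \mathrm{KL}(\nu\|q_t)-\eta_t\langle\Phi_{q_t},q_t-\nu\rangle+\tfrac12\eta_t^2\Delta^2 . \tag{11}
$$

Moreover, $dq_{t+1}/dq_t$ lies between $e^{-2\eta_t\Delta}$ and $e^{2\eta_t\Delta}$. Hence $\|q_{t+1}-q_t\|_{\rm TV}=O(\eta_t)$.

**Step 2 (Global convergence).** Summing (11) with $\nu=p^*$ gives the inequality in (a). Since $\Gamma\ge0$, it follows that $\sum_t\eta_t\Gamma(q_t)<\infty$ almost surely.

The gap is the integral of a fixed continuous function on $\mathcal X^{K+1}$ against $(p^*-q)^{\otimes2}\otimes q^{\otimes(K-1)}$. It is therefore Lipschitz in total variation and weakly continuous. Lemma 3 gives $\Gamma(q_t)\to0$ almost surely. The distributions on $\mathcal X$ form a weakly compact set, on which $p^*$ is the only zero of $\Gamma$. Hence $q_t\to p^*$.

**Step 3 (Convergence to a trap).** Let $J(q)=\langle\Phi_q,q-q^\circ\rangle$, which is a polynomial in $q$. By Pinsker's inequality, there is $c>0$ such that $J$ is positive, except at $q^\circ$, on the compact set $U=\{q:\mathrm{KL}(q^\circ\|q)\le c\}$. Let $\tau$ be the first exit time from $U$, and put

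$$Z_t=\mathrm{KL}(q^\circ\|q_t)+\tfrac12\Delta^2\sum_{s\ge t}\eta_s^2 .$$

By (11), $Z_{t\wedge\tau}$ is a nonnegative supermartingale and $\mathbb E\sum_{t<\tau}\eta_tJ(q_t)\le Z_0$. The maximal inequality gives $\Pr(\tau<\infty)\le Z_0/c$, which is at most $\varepsilon$ under the hypotheses of (b). On $\{\tau=\infty\}$, Lemma 3 gives $J(q_t)\to0$ almost surely, and so $q_t\to q^\circ$. ∎

### A.5. Details about Theorem 5

*Proof.* Step 1 excludes ties, Step 2 proves the maximum principle, and Step 3 turns it into a Lyapunov inequality.

**Step 1 (No ties).** Each update changes a coordinate by an integer multiple of $\eta_t$, of size at most $2\eta_t$. Thus $\theta^t-\theta^0$ always belongs to a fixed countable set. For $\theta^0$ outside a countable union of hyperplanes, every iterate satisfies $2\theta_i\ne\theta_j+\theta_k$ unless $i=j=k$. The particles are then distinct, and almost surely no target is equidistant from two different particles.

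**Step 2 (Maximum principle).** Fix an iterate, and label its particles so that $\theta_1<\dots<\theta_N$. Put

$$H=P-Q,\qquad z_i=\frac{i-1/2}{N},\qquad e_i=P(\theta_i)-z_i,\qquad m=\max_i|e_i|.$$

Then $H(\theta_i-)+H(\theta_i)=2e_i$ and $\|H\|_\infty=m+1/(2N)$.

Let $f_i(x)$ be the fraction of particles strictly farther from $x$ than $\theta_i$ is. For a target $x$ without ties, particle $i$ is selected with probability

$$\pi_i(x)=(f_i(x)+1/N)^K-f_i(x)^K .$$

This step function is nondecreasing to the left of $\theta_i$ and nonincreasing to the right. Its jumps occur at midpoints of particles, where $H$ is continuous. We have $\pi_i(\theta_i)\le K/N$. Convexity of $u^{K-1}$ gives

$$\pi_i(-\infty)+\pi_i(+\infty)\ge\frac KN\big[(1-z_i)^{K-1}+z_i^{K-1}\big]\ge\frac KN\,2^{2-K}.$$

Integration by parts on each side of $\theta_i$ shows that the expected gradient in this coordinate is

$$g_i=\int\operatorname{sign}(\theta_i-x)\,\pi_i(x)\,dH(x)=2\pi_i(\theta_i)\,e_i-\int H\,|d\pi_i| .$$

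The measure $|d\pi_i|$ has mass $2\pi_i(\theta_i)-\pi_i(-\infty)-\pi_i(+\infty)$. For $e_i\ne0$, we conclude that

$$
\operatorname{sign}(e_i)\,g_i\ge\frac{2K}{N}\Big[2^{1-K}\|H\|_\infty-\big(\|H\|_\infty-|e_i|\big)\Big]. \tag{12}
$$

**Step 3 (Lyapunov function).** Fix any $\varepsilon>0$ with $\varepsilon+1/(2N)>2^{K-2}/N$. Then

$$s:=2^{1-K}\Big(\varepsilon+\frac1{2N}\Big)-\frac1{2N}>0 .$$

Choose $\lambda>0$ with $Ne^{-\lambda s}\le s/2$, and let $\psi(u)=\operatorname{sign}(u)\,(e^{\lambda(|u|-\varepsilon)_+}-1)$. We claim that

$$
\sum_i\psi(e_i)g_i\ge\frac{Ks}{N}\,\psi(m). \tag{13}
$$

If $m\le\varepsilon$, both sides vanish. Otherwise, (12) bounds the left side below by

$$\frac{2K}N\sum_i|\psi(e_i)|\,\big[s-(m-|e_i|)\big].$$

An index with $|e_i|=m$ contributes $s\psi(m)$ to the sum. A negative summand has $m-|e_i|>s$, so $|\psi(e_i)|\le e^{-\lambda s}\psi(m)$, and its bracket is at least $-1$. The sum is thus at least $(s-Ne^{-\lambda s})\psi(m)$, which proves (13).

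Choose $\xi_i$ with $P(\xi_i)=z_i$, and define

$$\Psi_i(y)=\int_{\xi_i}^y\psi(P(u)-z_i)\,du\ge0,\qquad V(\theta)=\min_{\varpi}\sum_i\Psi_i(\theta_{\varpi(i)}),$$

where $\varpi$ ranges over permutations. For $i<j$, the function $\Psi_i-\Psi_j$ is nondecreasing. By exchanging inverted pairs, the minimum is attained by the sorted order. Each $\Psi_i'$ is Lipschitz because $p^*$ has a bounded density.

We bound $V(\theta^{t+1})$ using the permutation that sorts $\theta^t$. Taylor's inequality and (13) give

$$\mathbb E_tV(\theta^{t+1})\le V(\theta^t)-\frac{Ks}{N}\eta_t\psi(m_t)+C\eta_t^2 .$$

Hence $\sum_t\eta_t\psi(m_t)<\infty$ almost surely. Each order statistic moves by at most $2\eta_t$ in one step, so $|\psi(m_{t+1})-\psi(m_t)|=O(\eta_t)$. Lemma 3 gives $\psi(m_t)\to0$, and therefore

$$\limsup_t\|P-Q_t\|_\infty\le\varepsilon+\frac1{2N}.$$

Letting the right side decrease to $2^{K-2}/N$ along a sequence completes the proof. ∎

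## B. Limitations and future work

Corollary 1 leaves one range open, namely the plane with $0<r\le1/2$. The traps of Thm. 2 are constructed in the atom model, where mass moves among the modes of the data, as in the uniqueness theorem of [17]. The dropped modes have small mass, and we do not show that a generator with unrestricted outputs in $\mathbb R^d$ is trapped. Our convergence results cover mirror descent on distributions and backpropagation through particles on the line, but not general neural generators. Finally, this paper contains no experiments, so the practical effect of slicing, including the variance it adds, remains to be measured.
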